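# Accelerated Iterative Methods via a Soft-Thresholded Evolving Set Process

Claude

*Autonomous unpublished manuscript*

## Abstract

For damping factor $\alpha$ and tolerance $\epsilon$, the push method approximates a personalized PageRank vector $\pi$ in $O(1/(\alpha\epsilon))$ time. Zhou et al. (2024) proposed a local Chebyshev method and bounded its runtime by an average active volume, under an assumption on the residuals. We show that their method can need $\Omega(\epsilon^{-2+\delta})$ operations, for any $\delta>0$ and small fixed $\alpha$. We then give a deterministic momentum method, with a decreasing soft threshold in place of their truncation, whose runtime is unconditionally
$$
O\Big(\frac1{\sqrt\alpha}\sum_v d_v\ln\Big(1+\frac{\pi_v}{\epsilon d_v}\Big)\Big)\le O\Big(\frac1{\sqrt\alpha\,\epsilon}\Big).
$$
This removes all logarithmic factors from the recent accelerated bounds of Cui, Wei and Yang and of Zhou. The method uses $O(1/\epsilon)$ graph queries and memory, and nodes exchange information only with their neighbors. The worst-case runtime bound extends to systems with signed or matrix-valued edges. For that class we prove a matching lower bound for all deterministic methods that access edges through products.

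## 1 Introduction

Personalized PageRank (PPR) measures the proximity of nodes to a source and is the basis of many local clustering algorithms [2, 7]. Let $A$ and $D$ be the adjacency and degree matrices of an undirected graph. For a source $s$ and $\alpha\in(0,1)$, the PPR vector solves
$$
\big(I-\tfrac{1-\alpha}{2}(I+AD^{-1})\big)\pi=\alpha e_s. \tag{1}
$$
We want an estimate with $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$, at a cost that does not grow with the graph. The push method APPR [2] takes $O(1/(\alpha\epsilon))$ time, and Fountoulakis and Yang [8] asked whether $\alpha$ can be replaced by $\sqrt\alpha$.

Zhou et al. [18] approached this question by restricting classical iterations to an evolving set of active nodes. Their main theorem gives an accelerated bound for the local Chebyshev method LocCH. It assumes that certain residual ratios stay small, and it leaves the active volume unbounded.

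Three later papers answer the question by other means. In the table, $L=\ln(2/(\alpha\epsilon))$.

| Method | Runtime | Type |
|---|---|---|
| APPR [2] | $O(1/(\alpha\epsilon))$ | deterministic |
| LocCH [18] | conditional, see (4) | deterministic |
| Cui, Wei and Yang [5] | $O(L^2(\log\log\frac1\epsilon)^{13}/(\sqrt\alpha\epsilon))$, also $\tilde O(\epsilon^{-2})$ | randomized, Laplacian solver |
| Zhou [17] | $O(L^3/(\sqrt\alpha\epsilon))$ | deterministic, global mass constraint |
| Li et al. [11] | $\epsilon^{-1-o(1)}$ | randomized, Laplacian solver |
| **This paper** | $O(1/(\sqrt\alpha\epsilon))$ | deterministic, neighbor updates only |

Each of the three recent bounds has an overhead that grows as $\epsilon\to0$. To our knowledge, ours is the first bound that improves APPR's dependence on $\alpha$ while staying linear in $1/\epsilon$. It improves the accelerated bounds of [5, 17] for all parameters. It also improves on [11] whenever $1/\sqrt\alpha$ is smaller than the $\epsilon^{-o(1)}$ overhead there, although [11] remains faster when $\alpha$ is polynomially small in $\epsilon$. The case of polylogarithmic $1/\alpha$ arises in graph partitioning and edge connectivity, and [5] notes that the overhead of [11] can outweigh its gain in these applications.

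**Our contributions.**

- LocCH and its heavy-ball variant LocHB do not attain the accelerated bound. For every fixed $\alpha<1/9$, they are polynomially slower than APPR on some graphs of bounded degree (Theorem 3.1).
- A local soft-thresholded momentum method, LocSM, attains the bound with no assumption and no logarithmic factor. Its runtime also adapts to the decay of $\pi$ (Theorem 4.5).
- The proof needs no maximum principle, so the worst-case bound covers signed and matrix-valued edges (Theorem 5.1). For this class it is optimal up to a constant (Theorem 5.2).
- The nonnegative residual that APPR provides can also be obtained in $O(1/(\sqrt\alpha\epsilon))$ time (Corollary 5.3).

**Paper structure.** Section 2 sets notation and recalls LocCH. Section 3 gives the lower bound for it. Section 4 presents LocSM and the main theorem, and Section 5 generalizes them. Section 6 concludes. Proofs and related work are in the appendices.

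## 2 Notations and Preliminaries

**Notations.** The graph is simple and undirected, with $m$ edges and no isolated nodes. Node $v$ has neighbor set $\mathcal N(v)$ and degree $d_v$. For a node set $\mathcal S$, let $\operatorname{vol}(\mathcal S)=\sum_{v\in\mathcal S}d_v$, and let $\mathcal N[\mathcal S]$ consist of $\mathcal S$ and its neighbors. We weight sums by degree:
$$
\langle x,y\rangle=\sum_v d_vx_vy_v,\quad \|x\|^2=\langle x,x\rangle,\quad \|x\|_1=\sum_vd_v|x_v|,\quad \|x\|_\infty=\max_v|x_v|.
$$
For a positive semidefinite operator $H$, put $\|x\|_H^2=\langle x,Hx\rangle$. Soft thresholding is the nodewise map $\operatorname{soft}_\tau(x)_v=(1-\tau/|x_v|)_+\,x_v$, with value $0$ at $x_v=0$.

As in [2, 18], a real arithmetic operation, a degree or neighbor query, and an access to a node's record each take unit time.

### 2.1 Problem reformulation

Define
$$
\kappa=\frac{1-\alpha}{2\alpha},\quad \beta=\frac{1-\alpha}{1+\alpha},\quad P=D^{-1}A,\quad K=\kappa(I-P),\quad M=I+K.
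$$
Then (1) becomes
$$
Mx^*=\sigma,\qquad x^*=D^{-1}\pi,\qquad \sigma=e_s/d_s. \tag{2}
$$
We also consider other right-hand sides $\sigma$, always with $x^*=M^{-1}\sigma$.

The operator $P$ is self-adjoint and nonexpansive in all three norms. Hence $0\preceq K\preceq2\kappa I$, and $M^{-1}=(1-\beta)\sum_{j\ge0}\beta^jP^j$ is nonexpansive in the same norms.

The residual of $x$ is $r=\sigma-Mx$. In this scaling, the stop condition of [18] is $\|r\|_\infty\le\epsilon$. It implies $\|x-x^*\|_\infty\le\epsilon$, so $\hat\pi=Dx$ has the required accuracy.

### 2.2 Revisiting LocCH and its runtime bound

A locally evolving set process [18] updates only the nodes of an active set $\mathcal S_t$ at step $t$, where $\mathcal S_{t+1}\subseteq\mathcal N[\mathcal S_t]$. Its runtime is $\mathcal T=\sum_t\operatorname{vol}(\mathcal S_t)$. Starting from $x^{(0)}=\Delta^{(0)}=0$, both LocCH and LocHB iterate
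$$
\Delta^{(t+1)}=\big[(1+c_t)(1-\beta)r^{(t)}+c_t\Delta^{(t)}\big]_{\mathcal S_t},\qquad x^{(t+1)}=x^{(t)}+\Delta^{(t+1)}. \tag{3}
$$
The subscript sets all entries outside $\mathcal S_t$ to zero, and $\mathcal S_t$ contains every node with $|r_v^{(t)}|>\epsilon$.

Write $\tilde\alpha=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. LocHB uses $c_t=\tilde\alpha^2$. LocCH uses $c_t=\delta_t\delta_{t+1}$, where $\delta_0=0$, $\delta_1=\beta$ and $\delta_{t+1}=(2/\beta-\delta_t)^{-1}$ for $t\ge1$.

Theorem 4.2 of [18] assumes that a geometric mean of residual factors equals $1+c\sqrt\alpha/(1-\sqrt\alpha)$ for some $c\in[0,2)$. It concludes that
$$
\mathcal T_{\rm LocCH}=O\Big(\frac{\overline{\operatorname{vol}}(\mathcal S_T)}{\sqrt\alpha\,(2-c)}\ln\frac{2y_T}{\epsilon}\Big). \tag{4}
$$
Here $\overline{\operatorname{vol}}(\mathcal S_T)$ is the average active volume, and $y_T$ solves a recurrence driven by the same factors. The quantities $c$, $y_T$ and $\overline{\operatorname{vol}}(\mathcal S_T)$ all depend on the run.

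## 3 Limits of Hard Truncation

The first residual to arrive at a node depends only on the first residuals at the nodes one step nearer to $s$. Under (3), the total mass of this front can grow by a factor of about $2\tilde\alpha$ per step, and truncation behind the front does not affect it.

**Theorem 3.1 (Runtime lower bound for LocCH and LocHB).** Fix $\alpha\in(0,1)$ and integers $b>a\ge1$. For every sufficiently small $\epsilon$, there is a graph of maximum degree at most $a+b$ on which both methods have
$$
\mathcal T=\Omega(\epsilon^{-\nu}),\qquad \nu=\frac{\ln(b/a)}{\ln\frac{a+b}{2a\tilde\alpha}}.
$$
The implied constant depends only on $a,b,\alpha$. For every $\alpha<1/9$, one can choose $a,b$ so that $\nu>1$. For every $\delta>0$, one can obtain $\nu\ge2-\delta$ for all sufficiently small $\alpha$.

This is consistent with (4), but it shows that no analysis can turn (4) into $\tilde O(1/(\sqrt\alpha\epsilon))$. The update itself has to change.

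## 4 Accelerated Local Iterative Methods

### 4.1 Soft-thresholded evolving set process

Let $\theta=\sqrt\alpha/(1+\sqrt\alpha)\le1/2$ and $q=1-\theta$. The routine $\mathrm{Pass}(\sigma,\tau_0,\eta)$, where $0<\eta\le\tau_0/16$, uses the thresholds
$$
\tau_t=\max\{\eta,(1-\theta/8)^t\tau_0\}.
$$
Let $T$ be the first index with $\tau_T=\eta$. Starting from $x^{(0)}=z^{(0)}=0$, the pass performs the following updates for $0\le t<T$ and returns $x^{(T)}$:
$$
\boxed{\begin{aligned}
y^{(t)}&=qx^{(t)}+\theta z^{(t)},& w^{(t)}&=\sigma-Ky^{(t)},\\
z^{(t+1)}&=\operatorname{soft}_{\theta\tau_t}\big(qz^{(t)}+\theta w^{(t)}\big),& x^{(t+1)}&=qx^{(t)}+\theta z^{(t+1)}.
\end{aligned}} \tag{5}
$$
For a fixed threshold, this is an accelerated proximal gradient step of the type in [3, 13]. The active set is $\mathcal S_t=\operatorname{supp}z^{(t)}$, with $\mathcal S_{-1}=\emptyset$. Inactive entries of $x$ are only multiplied by $q$, which is done implicitly.

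**Lemma 4.1 (Locality).** For $0\le t<T$,
$$
\mathcal S_{t+1}\subseteq\mathcal N[\mathcal S_t\cup\mathcal S_{t-1}]\cup\{v:|\sigma_v|>\tau_t/2\}.
$$

In particular, the sets $\mathcal S_t\cup\mathcal S_{t-1}\cup\operatorname{supp}\sigma$ form a locally evolving set process.

Define $\xi^{(t)}$ by $z^{(t+1)}=qz^{(t)}+\theta w^{(t)}-\theta\tau_t\xi^{(t)}$. Then $|\xi_v^{(t)}|\le1$ and $\xi_v^{(t)}z_v^{(t+1)}=|z_v^{(t+1)}|$. The analysis rests on the following inequality.

**Lemma 4.2 (Residual energy).** Let $r^{(t)}=\sigma-Mx^{(t)}$ and $\mathcal E_t=\|r^{(t)}\|^2+\|z^{(t)}-x^*\|_M^2$. Then
$$
\mathcal E_{t+1}+\mathcal D_t\le q\,\mathcal E_t+2\theta\tau_t\big(\|\sigma\|_1-\|z^{(t+1)}\|_1\big),
$$
where
$$
\mathcal D_t=\theta\|w^{(t)}-x^*\|^2+q\|K(y^{(t)}-x^{(t)})\|^2+2\theta\tau_t\kappa\sum_v\big(1-|\xi_v^{(t)}|\big)\sum_{u\in\mathcal N(v)}|z_u^{(t+1)}|.
$$

The first term of $\mathcal D_t$ will bound repeated activations. The other two will bound first activations. To state the result, we measure how much volume is relevant at each threshold.

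**Definition 4.3 (Volume profile).** A nonincreasing function $V$ on $(0,\tau_0]$ is a *profile* for $(\sigma,\tau_0)$ if, for all $\tau\le\tau_0$ and all vectors $z$:

- (V1) $\operatorname{vol}\{v:|x_v^*|>\tau/2\}\le2V(\tau)$;
- (V2) $\|\sigma\|_1-\|z\|_1\le\tau V(\tau)+\|z-x^*\|^2/(4\tau)$;
- (V3) $\operatorname{vol}\{v:|\sigma_v|>\tau/4\}\le4V(\tau)$;
- (V4) $\|\sigma\|^2\le4\tau_0^2V(\tau_0)$.

**Lemma 4.4 (One pass).** Let $V$ be a profile and let $\Gamma=\sum_{t<T}V(\tau_t)$. Then:

1. $\|r^{(T)}\|^2\le8\eta^2V(\eta)$.
2. $\sum_{t\le T}\operatorname{vol}(\mathcal S_t)\le18\Gamma$.
3. $\operatorname{vol}\big(\bigcup_{t\le T}\mathcal S_t\big)\le4V(\eta)+512\,\theta\Gamma$.
4. The vectors $x^{(T)}$ and $r^{(T)}$ can be computed in $O(|\operatorname{supp}\sigma|+T+\Gamma)$ operations.

### 4.2 LocSM and its runtime bound

One pass controls the residual in the Euclidean norm. To meet the stop condition, we restart on the part of the residual that is still too large. Assume $\epsilon\le\|\sigma\|_\infty$, since otherwise $x=0$ suffices. Put $\epsilon_{-1}=\|\sigma\|_\infty$, $\epsilon_j=2^{-j-1}\epsilon$ for $j\ge0$, and $\sigma_0=\sigma$.
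$$
\boxed{\begin{aligned}
&\text{LocSM: for } j=0,1,\dots,\text{ while }\sigma_j\ne0:\\
&\qquad x_j=\mathrm{Pass}(\sigma_j,\epsilon_{j-1},\epsilon_j/8),\quad r_j=\sigma_j-Mx_j,\quad \sigma_{j+1}=\operatorname{soft}_{\epsilon_j}(r_j).\\
&\text{Return } x=\textstyle\sum_jx_j.
\end{aligned}} \tag{6}
$$

**Theorem 4.5 (Runtime bound of LocSM).** Let $\alpha\in(0,1)$, $0<\epsilon\le1/d_s$ and $\sigma=e_s/d_s$. Define
$$
\Psi(\epsilon)=\sum_vd_v\ln\Big(1+\frac{\pi_v}{\epsilon d_v}\Big)\le\min\Big\{\frac1\epsilon,\ 2m\ln\Big(1+\frac1{2m\epsilon}\Big)\Big\}.
$$
LocSM returns $x$ with $\|\sigma-Mx\|_\infty\le\epsilon$, so $\hat\pi=Dx$ satisfies $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$. It takes $O(\alpha^{-1/2}\ln(2/\epsilon))$ iterations, and its total number of operations is
$$
O\big(\Psi(\epsilon)/\sqrt\alpha\big)\le O\big(1/(\sqrt\alpha\,\epsilon)\big).
$$
The number of graph queries, the number of words stored and $\operatorname{vol}(\operatorname{supp}\hat\pi)$ are all $O(\Psi(\epsilon))$. All constants are absolute.

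Unlike (4), this bound depends only on the instance. For $\epsilon\ll1/m$, it gives the $O(m\alpha^{-1/2}\ln(1/\epsilon))$ cost of the global Chebyshev method or better. The memory bound improves the $O(L/(\sqrt\alpha\epsilon))$ bound of the deterministic method in [17].

The iteration count is optimal when $8\epsilon\le\alpha\le1/4$. On the infinite path, (2) is solved by $x^*_v=\frac{\sqrt\alpha}{2}\tilde\alpha^{\operatorname{dist}(s,v)}$, and the solution on a long cycle is its periodization. A process that advances one edge per step therefore needs $\Omega(\alpha^{-1/2}\ln(2/\epsilon))$ steps to reach every node with $x_v^*>\epsilon$.

## 5 Generalization and Open Problems

Zhou et al. [18, Section 5] ask which other graph-induced systems have local solvers. Let each node hold a vector $x_v\in\mathbb R^h$. Let each edge carry matrices $B_{uv}=B_{vu}^\top$ of operator norm at most one, and redefine
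$$
(Px)_v=\frac1{d_v}\sum_{u\in\mathcal N(v)}B_{vu}x_u,\qquad K=\kappa(I-P),\qquad M=I+K. \tag{7}
$$
Now $|x_v|$ is the Euclidean norm, and products of node values are inner products. This class includes signed graphs and connection graphs [4]. The operator $M^{-1}$ need not preserve nonnegativity. An *edge product* is one evaluation $g\mapsto B_{vu}g$.

**Theorem 5.1 (General systems).** For every system (7), every $\sigma$ and every $0<\epsilon\le\|\sigma\|_\infty$, LocSM returns $x$ with $\|\sigma-Mx\|_\infty\le\epsilon$. It uses $O(\|\sigma\|_1/(\sqrt\alpha\epsilon))$ edge products and $O(|\operatorname{supp}\sigma|+\|\sigma\|_1/(\sqrt\alpha\epsilon))$ other operations on node values.

**Theorem 5.2 (Optimality).** Let $\alpha\le10^{-3}$ and $\epsilon\le1/48$. There are a star graph, a dimension $h$, and a source $\sigma$ at the center with $\|\sigma\|_1=1$ for which the following holds. Every deterministic algorithm that accesses the edge matrices only through edge products, and always returns $x$ with $\|x-x^*\|_\infty\le\epsilon$, needs $\Omega(1/(\sqrt\alpha\epsilon))$ edge products in the worst case.

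The deterministic complexity in this model is therefore $\Theta(1/(\sqrt\alpha\epsilon))$.

Some applications of APPR need a nonnegative residual. Applying Theorem 5.1 with increasing damping factors provides one.

**Corollary 5.3 (Nonnegative residual).** For the PPR system (2) and $0<\epsilon\le1/d_s$, one can deterministically compute $p\ge0$ with $0\le\sigma-Mp\le\epsilon$ entrywise in $O(1/(\sqrt\alpha\epsilon))$ time. Thus $Dp$ is an $\epsilon$-approximate PageRank vector in the sense of [2, 5]. Its support has volume $O(\epsilon^{-1}\ln(2/\alpha))$.

Two questions remain.

1. Can scalar PPR be approximated deterministically in $O(\alpha^{-c}/\epsilon)$ time for some $c<1/2$? By Theorem 5.2, such a method could not extend to (7) using edge products alone.
2. Can the support volume in Corollary 5.3 be reduced to $O(1/\epsilon)$ at the same runtime?

## 6 Limitations and Conclusion

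Our analysis assumes exact arithmetic, the constants are not optimized, and we report no experiments. Theorem 5.2 concerns deterministic algorithms and high-dimensional edge matrices. It is not a lower bound for scalar PPR, where [11] is faster for polynomially small $\alpha$.

The hard truncation in LocCH can cost almost $1/\epsilon^2$ operations. A decreasing soft threshold gives the full $\sqrt\alpha$ speedup over APPR on every graph, within the evolving set framework and with no assumption on the run.

## References

[1] A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. ICML, 2015.

[2] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[3] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.

[4] F. Chung, W. Zhao and M. Kempton. Ranking and sparsifying a connection graph. Internet Math., 2014.

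[5] G. Cui, Z. Wei and M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[6] K. Fountoulakis and D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138, 2026.

[7] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng and M. Mahoney. Variational perspective on local graph clustering. Math. Program., 2019.

[8] K. Fountoulakis and S. Yang. Open problem: running time complexity of accelerated $\ell_1$-regularized PageRank. COLT, 2022.

[9] B. Huang, L. Luo, Y. Xiao, D. Yang and B. Zhou. Accelerated evolving set processes for local PageRank computation. arXiv:2510.08010, 2025.

[10] T. Kato. Schrödinger operators with singular potentials. Israel J. Math., 1972.

[11] R.-H. Li, Q. Xu, Y. Yang and J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

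[12] D. Martínez-Rubio, E. Wirth and S. Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. COLT, 2023.

[13] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[14] Z. Wei and M. Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[16] L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim., 2013.

[17] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

[18] B. Zhou, Y. Sun, R. Babanezhad Harikandeh, X. Guo, D. Yang and Y. Xiao. Iterative methods via locally evolving set process. NeurIPS, 2024. arXiv:2410.15020.

## A Hard Truncation and Proof of Theorem 3.1

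**The graph.** Take layers $\mathcal L_0=\{s\},\mathcal L_1,\dots,\mathcal L_k$, with $k$ chosen below. Their sizes are $n_1=2a$ and $n_{t+1}=\lfloor bn_t/a\rfloor$. Join $s$ to all of $\mathcal L_1$. For $t\ge1$, number each layer from zero, and join node $j$ of $\mathcal L_{t+1}$ to nodes $ja,\dots,ja+a-1$ of $\mathcal L_t$, taken modulo $n_t$.

Each node of $\mathcal L_{t+1}$ then has exactly $a$ neighbors in $\mathcal L_t$. Each node of $\mathcal L_t$ has at most $\lceil an_{t+1}/n_t\rceil\le b$ neighbors in $\mathcal L_{t+1}$. Since $b\ge a+1$, we have $n_{t+1}-a\ge(b/a)(n_t-a)$, and so $n_t\ge a(b/a)^{t-1}$.

**The front.** We have $2/\beta=\tilde\alpha+1/\tilde\alpha$, so induction gives $\delta_t\in[\tilde\alpha,1]$ for $t\ge1$. Both methods therefore satisfy
$$
\beta(1+c_t)\ge\beta(1+\tilde\alpha^2)=2\tilde\alpha\qquad(t\ge1).
$$

By induction on (3), $x^{(t)}$ and $\Delta^{(t)}$ vanish on layer $t$ and beyond, and $r^{(t)}$ vanishes beyond layer $t$. Let $f_t=\min_{v\in\mathcal L_t}r_v^{(t)}$. If $f_t>\epsilon$, then $\mathcal L_t\subseteq\mathcal S_t$. Since $\kappa(1-\beta)=\beta$, every $v\in\mathcal L_{t+1}$ then has
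$$
r_v^{(t+1)}=\frac{\beta(1+c_t)}{d_v}\sum_{u\in\mathcal N(v)\cap\mathcal L_t}r_u^{(t)}.
$$

Put $C=\beta/(2a(b+1))$ and $\Lambda=(a+b)/(2a\tilde\alpha)>1$, and let $\epsilon<C$. Then $f_0=1/(2a)>\epsilon$ and $f_1\ge C$. For $t\ge1$, we have $f_{t+1}\ge f_t/\Lambda$ whenever $f_t>\epsilon$.

Choose the largest $k$ with $C\Lambda^{-(k-1)}>\epsilon$. The method does not stop before step $k$, and $\mathcal L_k\subseteq\mathcal S_k$. Since $\Lambda^k\ge C/\epsilon$, we get $\mathcal T\ge n_k=\Omega(\epsilon^{-\nu})$.

**The exponent.** If $\alpha<1/9$, then $2\tilde\alpha>1$. Taking $a=1$ and $b$ large gives $\Lambda<b$, so $\nu>1$. If instead $b=a+1$ and $\alpha\to0$, then $\nu\to\ln(1+\frac1a)/\ln(1+\frac1{2a})$. This limit tends to $2$ as $a\to\infty$. ∎

## B Local Soft-Thresholded Momentum – LocSM

We work in the general setting (7), of which PPR is the case $h=1$, $B_{uv}=1$. The operator $P$ is self-adjoint because $B_{uv}=B_{vu}^\top$. It is nonexpansive in all three norms because $|(Px)_v|\le d_v^{-1}\sum_{u\in\mathcal N(v)}|x_u|$. The operator bounds of Section 2.1 therefore still hold. We repeatedly use
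$$
\tau_t\ge\tau_{t+1}\ge(1-\theta/8)\tau_t\ge q\tau_t\ge\tau_t/2. \tag{8}
$$

### B.1 Proof of Lemma 4.1

For $t=0$, the claim follows from $w^{(0)}=\sigma$. For $t\ge1$, (5) gives
$$
y^{(t)}=qy^{(t-1)}+\theta\big((1+q)z^{(t)}-qz^{(t-1)}\big).
$$
Let $v\notin\mathcal N[\mathcal S_t\cup\mathcal S_{t-1}]$ and $|\sigma_v|\le\tau_t/2$. Then $w_v^{(t)}=qw_v^{(t-1)}+\theta\sigma_v$. Since $z_v^{(t-1)}=z_v^{(t)}=0$, we have $|w_v^{(t-1)}|\le\tau_{t-1}$. Hence $|w_v^{(t)}|\le(1-\theta/2)\tau_{t-1}\le\tau_t$, and $z_v^{(t+1)}=0$. ∎

### B.2 Proof of Lemma 4.2

Drop the index $t$ and use primes for step $t+1$. Let $a=z-x^*$, $e=x-x^*$ and $f=y-x^*$. Since $\sigma=x^*+Kx^*$, we have $w-x^*=-Kf$. The updates become
$$
a'-qa+\theta Kf=-\theta\tau\xi,\qquad e'-qe=\theta a',\qquad e'-f=\theta(a'-a). \tag{9}
$$

Put $H=KM=K+K^2$. Then $H\succeq K^2$ and $M+H=M^2$. Also $\theta^2H\preceq qM$, because $2\kappa\theta^2=(1-\sqrt\alpha)/(1+\sqrt\alpha)\le q$.

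Take the inner product of the first equation in (9) with $2Ma'$. The two terms on the left are
$$
2\langle a'-qa,Ma'\rangle=(1+\theta)\|a'\|_M^2-q\|a\|_M^2+q\|a'-a\|_M^2
$$
and
$$
\begin{aligned}
2\theta\langle Kf,Ma'\rangle&=2\langle f,H(e'-qe)\rangle\\
&=\|e'\|_H^2-q\|e\|_H^2+\theta\|f\|_H^2+q\|f-e\|_H^2-\theta^2\|a'-a\|_H^2.
\end{aligned}
$$

The two terms in $a'-a$ have a nonnegative sum. Convexity gives $\theta\|a'\|_M^2\ge\|e'\|_M^2-q\|e\|_M^2$. Moreover, $\|e\|_M^2+\|e\|_H^2=\|r\|^2$. Combining these facts,
$$
\mathcal E'-q\mathcal E+\theta\|Kf\|^2+q\|K(f-e)\|^2\le-2\theta\tau\langle\xi,Ma'\rangle=2\theta\tau\langle\xi,\sigma-z'-Kz'\rangle.
$$

On the right, $\langle\xi,\sigma\rangle\le\|\sigma\|_1$ and $\langle\xi,z'\rangle=\|z'\|_1$. Finally,
$$
\langle\xi,Kz'\rangle=\kappa\sum_v\sum_{u\in\mathcal N(v)}\big(|z'_u|-\xi_v^\top B_{vu}z'_u\big)\ge\kappa\sum_v(1-|\xi_v|)\sum_{u\in\mathcal N(v)}|z'_u|. \tag{10}
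$$
Substituting these three relations proves the lemma. ∎

### B.3 Proof of Lemma 4.4

**Part 1.** Write $V_t=V(\tau_t)$ and $F_t=\mathcal E_t/\tau_t^2$. By Lemma 4.2, (V2) and $\|z^{(t+1)}-x^*\|^2\le\mathcal E_{t+1}$,
$$
(1-\theta/2)\mathcal E_{t+1}+\mathcal D_t\le q\mathcal E_t+2\theta\tau_t^2V_t.
$$
By (8), $\tau_{t+1}^2\ge(1-\theta/4)\tau_t^2$. Dividing by $\tau_t^2$ therefore gives
$$
(1-3\theta/4)F_{t+1}+\mathcal D_t/\tau_t^2\le(1-\theta)F_t+2\theta V_t. \tag{11}
$$

We have $\mathcal E_0=\|\sigma\|^2+\langle\sigma,M^{-1}\sigma\rangle\le2\|\sigma\|^2$, so (V4) gives $F_0\le8V_0$. If $F_t\le8V_t$, then (11) gives $F_{t+1}\le8V_t\le8V_{t+1}$. Thus $F_T\le8V(\eta)$, which proves part 1.

Bernoulli's inequality and $\eta\le\tau_0/16$ give $T\ge7/\theta$. Hence $F_0\le8\Gamma/T\le2\theta\Gamma$. Summing (11), we obtain
$$
\sum_{t<T}\mathcal D_t/\tau_t^2\le4\theta\Gamma. \tag{12}
$$

**Part 2.** By (V1), the pairs $(v,t)$ with $t<T$ and $|x_v^*|>\tau_t/2$ contribute at most $2\Gamma$ to $\sum_{t<T}\operatorname{vol}(\mathcal S_{t+1})$.

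For a fixed $v$, the remaining steps form an initial interval. On this interval, put
$$
\zeta_t=\frac{q|z_v^{(t)}|}{\theta\tau_t},\qquad g_t=\frac{|w_v^{(t)}-x_v^*|}{\tau_t}.
$$
If $v\in\mathcal S_{t+1}$, then
$$
|z_v^{(t+1)}|+\theta\tau_t=|qz_v^{(t)}+\theta w_v^{(t)}|\le\theta\tau_t\big(\zeta_t+\tfrac12+g_t\big).
$$
Using $q\tau_t\le\tau_{t+1}$ and $g_t\le g_t^2+\frac14$, we get
$$
\zeta_{t+1}+\tfrac14\mathbf 1[v\in\mathcal S_{t+1}]\le\zeta_t+g_t^2.
$$
This also holds when $v\notin\mathcal S_{t+1}$, since then $\zeta_{t+1}=0$.

As $\zeta_0=0$, node $v$ is activated at most $4\sum_tg_t^2$ times on the interval. Multiply by $d_v$ and sum over $v$. By (12), the total is at most
$$
4\sum_{t<T}\|w^{(t)}-x^*\|^2/\tau_t^2\le16\Gamma.
$$

**Part 3.** By (V3), the nodes with $|\sigma_v|>\eta/2$ have volume at most $4V(\eta)$. The left side of (12) is a sum of nonnegative contributions indexed by nodes $v$. It suffices to show that every other node that becomes active contributes at least $d_v/128$.

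Let $v$ be such a node, first active at step $t^*+1$. Then $z_v^{(t)}=0$ for $t\le t^*$, and $|w_v^{(t^*)}|>\tau_{t^*}$. Also $\xi_v^{(t)}=w_v^{(t)}/\tau_t$ for $t<t^*$.

Suppose first that $|(K(y^{(t)}-x^{(t)}))_v|>\tau_t/8$ for some $t\le t^*$. Then the second term of $\mathcal D_t$ contributes at least $qd_v/64\ge d_v/128$.

Otherwise, put $\phi_t=|(Kx^{(t)})_v|/\tau_t$. For $t\le t^*$ we have $|w_v^{(t)}|/\tau_t\le\frac58+\phi_t$, so $\phi_{t^*}>\frac38$. Let $t_1\le t^*$ be the first index with $\phi_{t_1}>\frac14$. For $t<t_1$, we have $|\xi_v^{(t)}|\le\frac78$ and $z_v^{(t+1)}=0$. By (5) and (8),
$$
\phi_{t+1}\le\phi_t+\frac{2\theta\kappa}{\tau_td_v}\sum_{u\in\mathcal N(v)}|z_u^{(t+1)}|.
$$
Since $\phi_0=0$, the third terms of $\mathcal D_t$ for $t<t_1$ contribute at least $d_v\phi_{t_1}/8\ge d_v/32$.

**Part 4.** Store the scalar $q^t$ and the sparse vectors $z^{(t)}$, $Kz^{(t)}$, $q^{-t}x^{(t)}$ and $q^{-t}Kx^{(t)}$. Given $z^{(t+1)}$, computing $Kz^{(t+1)}$ takes $\operatorname{vol}(\mathcal S_{t+1})$ edge products. The two rescaled vectors change only on $\mathcal N[\mathcal S_{t+1}]$. Any entry of
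$$
w^{(t)}=\sigma-qKx^{(t)}-\theta Kz^{(t)}
$$
is then available in constant time. We evaluate $z^{(t+1)}$ only at the candidates given by Lemma 4.1.

To list the candidates that come from $\sigma$, build the sets $W_i=\{v:|\sigma_v|>2^{i-1}\eta\}$, for $0\le i\le\log_2(\tau_0/\eta)$, by successive filtering. At step $t$, scan the set with $2^i\eta\le\tau_t<2^{i+1}\eta$. It contains every node with $|\sigma_v|>\tau_t/2$, and by (V3) it has at most $4V_t$ elements. By (8), every $W_i$ is scanned at least once. Building the sets therefore costs $O(|\operatorname{supp}\sigma|+T+\Gamma)$.

Part 2 bounds the remaining work. This includes forming $r^{(T)}$ from the stored vectors and clearing the records used. ∎

### B.4 Proof of Theorems 4.5 and 5.1

**Two profiles.** Suppose $\|\sigma\|_1\le\mu$ and $\|\sigma\|^2\le4\tau_0\mu$. Then
$$
V(\tau)=\mu/\tau \tag{13}
$$
is a profile. Conditions (V1) and (V3) follow from Markov's inequality and $\|x^*\|_1\le\|\sigma\|_1$. The other two are immediate. For pass $0$ of a general system, where $\tau_0=\|\sigma\|_\infty$, we take $\mu=\|\sigma\|_1$.

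For pass $0$ of the PPR system, where $\tau_0=1/d_s$, we use instead
$$
V(\tau)=\sum_vd_v\min\{1,x_v^*/\tau\}. \tag{14}
$$
Condition (V1) is clear. Since $0\le x^*\le1/d_s$ and $\|x^*\|_1=1$, we have $V(\tau_0)=d_s$, which gives (V3) and (V4). For (V2), use $\|\sigma\|_1=\|x^*\|_1$ and sum the inequality
$$
x_v^*-|z_v|\le\min\{x_v^*,\tau\}+|z_v-x_v^*|^2/(4\tau)
$$
with weights $d_v$. The inequality is trivial if $x_v^*\le\tau$. Otherwise it follows from $u\le\tau+u^2/(4\tau)$.

**Later passes.** Let $U_j$ be the value of the profile of pass $j$ at its final threshold $\epsilon_j/8$. Let $\Gamma_j$ and $T_j$ be the quantities $\Gamma$ and $T$ of that pass. Lemma 4.4 gives $\|r_j\|^2\le\epsilon_j^2U_j/8$.

Put $\mu=\epsilon_jU_j/32$. Since $(u-\epsilon_j)_+\le u^2/(4\epsilon_j)$, we obtain
$$
\|\sigma_{j+1}\|_1\le\mu,\qquad\|\sigma_{j+1}\|^2\le4\epsilon_j\mu,\qquad\operatorname{vol}(\operatorname{supp}\sigma_{j+1})\le U_j/8. \tag{15}
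$$
Pass $j+1$ starts at threshold $\epsilon_j$, so (13) is a profile for it. It ends at threshold $\epsilon_j/16$, so
$$
U_{j+1}=16\mu/\epsilon_j=U_j/2.
$$
For the profile (13), summing a geometric series gives $\Gamma_j\le8U_j/\theta$.

**Termination and accuracy.** By (15), the loop stops once $U_j<8$. Since $U_0\le16\|\sigma\|_1/\epsilon$, there are $O(\ln(2\|\sigma\|_1/\epsilon))$ passes. Pass $0$ has $O(\theta^{-1}\ln(2\|\sigma\|_\infty/\epsilon))$ iterations, and each later pass has $O(1/\theta)$. This gives the iteration bound.

At termination,
$$
\sigma-Mx=\sum_j(r_j-\sigma_{j+1}),\qquad\|r_j-\sigma_{j+1}\|_\infty\le\epsilon_j.
$$
Hence $\|\sigma-Mx\|_\infty\le\sum_{j\ge0}\epsilon_j=\epsilon$.

**Cost.** The profile of pass $0$ is at least $1$. If a pass $j\ge1$ is executed, then (15) gives $U_j\ge4$, so its profile is at least $U_j/16\ge1/4$. Thus $T_j\le4\Gamma_j$ for every pass.

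Sum Lemma 4.4 over the passes, using (15) and $U_j=2^{-j}U_0$. Apart from reading $\sigma$, the number of operations and edge products is
$$
O(\Gamma_0+U_0/\theta). \tag{16}
$$
The nodes that are ever active have total volume
$$
O(\theta\Gamma_0+U_0). \tag{17}
$$
With the profile (13), the bound (16) is $O(\|\sigma\|_1/(\theta\epsilon))$. Since $\theta\ge\sqrt\alpha/2$, this proves Theorem 5.1.

For PPR, let $\lambda=1-\theta/8$. The inequality $\ln y\ge1-1/y$ gives, for $u\ge0$,
$$
\ln\Big(1+\frac u{\lambda\tau}\Big)-\ln\Big(1+\frac u\tau\Big)\ge\frac{(1-\lambda)u}{\lambda\tau+u}\ge\frac\theta{16}\min\Big\{1,\frac u\tau\Big\}.
$$
Apply this with $u=x_v^*$ and $\tau=\tau_t$, and sum over $t<T_0$ and over $v$ with weights $d_v$. The sum over $t$ telescopes, and $\lambda\tau_{T_0-1}\ge\epsilon/32$. Hence
$$
\theta\Gamma_0\le16\Psi(\epsilon/32)\le512\Psi(\epsilon).
$$
Since $\min\{1,y\}\le\log_2(1+y)$, we also have $U_0\le16V(\epsilon)\le16\Psi(\epsilon)/\ln2$.

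So (16) is $O(\Psi(\epsilon)/\sqrt\alpha)$, and (17) is $O(\Psi(\epsilon))$. The output is supported on nodes that were active. Only their adjacency lists are read, and each list is stored when first read. Records are needed only for $s$, these nodes and their neighbors. The lists $W_i$ occupy $O(\theta T_0)$ words in pass $0$ and $O(U_j)$ words in each later pass. This proves the bounds on support, queries and memory.

Finally, the two upper bounds on $\Psi(\epsilon)$ follow from $\ln(1+y)\le y$ and from Jensen's inequality. ∎

## C Optimality and Proof of Theorem 5.2

**The instances.** The star has center $s$ and $d=4\lfloor1/(48\epsilon)\rfloor$ leaves. Put
$$
\mu=\frac{8(1-\beta^2)}{\beta^2}=\frac{32\alpha}{(1-\alpha)^2},
$$
and let $k$ be the largest even integer with $k\sqrt\mu\le1/2$. Then $k\ge2$ and $k=\Theta(1/\sqrt\alpha)$. Take $h=kd+k+2$, fix a unit vector $\omega_0\in\mathbb R^h$, and set $\sigma_s=\omega_0/d$.

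Given orthonormal vectors $\omega_0,\dots,\omega_k$, define
$$
\ell_0=k^{-1/2}\omega_0-\omega_1,\qquad\ell_j=\omega_j-\omega_{j+1}\quad(1\le j<k).
$$
Each index $j$ will be assigned to exactly $d/4$ leaves $i$ with $i\equiv j\pmod2$. Let $J_i$ be the set of indices assigned to leaf $i$. The vectors $\ell_j$ with $j\in J_i$ are orthogonal, and $|\ell_j|^2\le2$. The edge to leaf $i$ carries the symmetric contraction
$$
B_i=\Big(I-\tfrac12\sum_{j\in J_i}\ell_j\ell_j^\top\Big)^{1/2}=I-\sum_{j\in J_i}\chi_j\ell_j\ell_j^\top, \tag{18}
$$
where the scalar $\chi_j$ depends only on $|\ell_j|$.

**The solution.** The leaf equations give $x_i^*=\beta B_ix_s^*$. With $G=\sum_j\ell_j\ell_j^\top$, we have $d^{-1}\sum_iB_i^2=I-G/8$. The equation at the center therefore gives
$$
x_s^*=\frac{y}{(1+\beta)d},\qquad (I+G/\mu)\,y=\omega_0.
$$

Write $y=f_0\omega_0+k^{-1/2}\sum_{j=1}^kf_j\omega_j$. The vector $\omega_0+k^{-1/2}\sum_{j=1}^k\omega_j$ lies in the kernel of $G$. Pairing the equation with this vector gives $f_0+k^{-1}\sum_{j=1}^kf_j=1$, so $\max_jf_j\ge1/2$. Pairing it with $y$ gives
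$$
\frac1{\mu k}\sum_{j<k}(f_j-f_{j+1})^2\le f_0-f_0^2\le\frac14.
$$
By Cauchy–Schwarz, $\sum_{j<k}|f_j-f_{j+1}|\le k\sqrt\mu/2\le1/4$. Thus every $f_j$ is at least $1/4$. The projection of $x_s^*$ onto the span of $\omega_{k/2+1},\dots,\omega_k$ therefore has norm at least
$$
\frac1{8\sqrt2\,d}>\frac1{12d}\ge\epsilon. \tag{19}
$$

**The adversary.** Suppose an algorithm always uses at most $kd/8$ edge products. Pad its queries if necessary, and split them into rounds $j=0,\dots,k/2-1$ of $d/4$ queries each.

At the start of round $j$, the vectors $\omega_0,\dots,\omega_j$ are fixed and all indices below $j$ are assigned. Answer the queries of this round by (18), using only those indices. After the round:

- choose a unit vector $\omega_{j+1}$ orthogonal to $\omega_0,\dots,\omega_j$ and to all query vectors so far;
- assign $j$ to $d/4$ leaves of the right parity that were not queried in this round.

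Such leaves exist because each parity class has $d/2$ leaves.

When the algorithm outputs $x$, choose the remaining orthonormal vectors $\omega_{k/2+1},\dots,\omega_k$ orthogonal to $x_s$ and to all query vectors. The dimension $h$ is large enough for this. Assign the remaining indices in any permitted way.

Consider a query $(i,g)$ in round $j$. We have $j\notin J_i$, and $\ell_l\perp g$ for all $l>j$. Its answer therefore agrees with the final matrix $B_i$. So the algorithm outputs $x$ on this instance, and (19) gives $|x_s-x_s^*|>\epsilon$. A correct algorithm must use more than $kd/8=\Omega(1/(\sqrt\alpha\epsilon))$ edge products. ∎

## D Nonnegative Residuals and Proof of Corollary 5.3

All vector inequalities in this section are entrywise. Let $J\ge0$ be the least integer with $4^J\ge\kappa$. For $0\le i\le J$, put
$$
M_i=I+4^{-i}K,\qquad\gamma_i=\frac\epsilon{48}\Big(\big(\tfrac23\big)^i+\frac1{J+1}\Big).
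$$
The $\gamma_i$ decrease, and $\sum_i\gamma_i\le\epsilon/12$. The matrix $M_i$ has the form (2) with damping factor $\alpha_i$, where $1/\alpha_i=1+2\kappa4^{-i}\le3\cdot4^{-i}/\alpha$.

Start with $\rho_0=\sigma$. At level $i$, use Theorem 5.1 to find $x_i$ with $\|\rho_i-M_ix_i\|_\infty\le\gamma_i$, taking $x_i=0$ if that suffices. Then set
$$
p_i=(x_i-2\gamma_i\mathbf 1)_+,\qquad\rho_{i+1}=\rho_i-M_ip_i.
$$
Return $p=\sum_{i=0}^J4^{-i}p_i$.

**Signs and support.** We have $M_i\mathbf 1=\mathbf 1$, and the off-diagonal entries of $M_i$ are nonpositive. On $\operatorname{supp}p_i$, it follows that
$$
\rho_{i+1}\ge\rho_i-M_i(x_i-2\gamma_i\mathbf 1)\ge\gamma_i.
$$
Off $\operatorname{supp}p_i$, we have $\rho_{i+1}\ge\rho_i$. Thus $\rho_{i+1}\ge0$ everywhere, and $\rho_{i+1}\ge\gamma_i$ on the supports of $p_0,\dots,p_i$.

Also $\|\rho_{i+1}\|_1=\|\rho_i\|_1-\|p_i\|_1\le1$. The union of these supports therefore has volume at most $1/\gamma_i$. This gives the support bound for $p$, and it shows that $|\operatorname{supp}\rho_{i+1}|=O(1/\gamma_i)$.

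**Residual.** The vector $g_i=M_i^{-1}\rho_{i+1}=M_i^{-1}\rho_i-p_i$ satisfies $0\le g_i\le3\gamma_i$. For $i<J$, we have $M_{i+1}=(M_i+3I)/4$, and $(M_i+3I)^{-1}\le M_i^{-1}$ entrywise. Hence
$$
p_{i+1}\le M_{i+1}^{-1}\rho_{i+1}\le4g_i\le12\gamma_i.
$$
The diagonal entries of $M_J$ are at most $2$, so $\rho_{J+1}=M_Jg_J\le6\gamma_J$.

Since $4^{-i}M=M_i-(1-4^{-i})I$, we obtain
$$
\sigma-Mp=\rho_{J+1}+\sum_{i=1}^J(1-4^{-i})p_i.
$$
Every entry of this vector lies between $0$ and $12\sum_i\gamma_i\le\epsilon$.

**Cost.** Level $i$ takes $O(1/(\sqrt{\alpha_i}\gamma_i))=O((3/4)^i/(\sqrt\alpha\epsilon))$ operations. Summing over $i$ completes the proof. ∎

## E Related Work

**Standard iterative methods.** With a fixed threshold, (5) belongs to the family of accelerated proximal methods in [3, 13]. Decreasing an $\ell_1$ penalty to keep iterates sparse is the homotopy idea studied in [16]. Inequality (10) is a discrete form of Kato's inequality [10] in which the slack is kept. The adversary in Appendix C adapts the deterministic finite-sum construction of Woodworth and Srebro [15]; see also [1].

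**Local algorithms.** The $\ell_1$ formulation of local PageRank was developed in [7]. The methods in [12, 14, 5, 11] solve restricted systems on growing node sets, and [9] places local solvers inside an accelerated proximal point scheme. Fountoulakis and Martínez-Rubio [6] show that FISTA can do more work than ISTA. As noted in [17], their examples do not rule out work linear in $1/\epsilon$. Theorem 3.1 does rule it out for LocCH and LocHB.

The closest work is Zhou's deterministic algorithm [17]. It already combines continuation, an energy that controls activations, and a bound on cumulative active volume. Lemma 4.2 and part 2 of Lemma 4.4 are arguments of the same kind. That algorithm keeps a monotone baseline, constrains each correction by a box and a mass cap, and repairs the iterate between stages. LocSM needs none of these steps. The new ingredients here are the unconstrained energy inequality with a moving threshold, the restarts on the excess residual, the profile (14), and the bound on explored volume.

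The cost model of [17] also charges for search trees that locate node records. In that model, LocSM looks up each adjacency entry once and then keeps a pointer, which adds only $O(\epsilon^{-1}\ln(2/\epsilon))$ to its runtime.
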